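\documentclass[pre,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\rms}[1]{\|#1\|_{\rm rms}}

\begin{document}

\title{Inference with the Single-State Generalized Hopfield Model:\\
an Elementary Proof of the Principal Component Formula and of its First Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cocco, Monasson and Sessak argued, by a saddle-point calculation, that the most likely attractive and repulsive patterns of a Hopfield model are given by the extreme eigenmodes of the correlation matrix, and they computed a first correction. We give an elementary proof for the exact likelihood, based on the conditional law of one spin and on a trace inequality. The likelihood is maximized over patterns whose components $\xi$ are small compared to $\sqrt N$, where $N$ is the number of spins. We assume that the retained eigenvalues are separated from the others and from $0$ and $1$, that the magnetizations stay away from $\pm1$, and that a single state dominates. The last condition cannot be dropped. When $R\sim\xi^2/N$ is small enough, the root-mean-square error is $O(R)$ at lowest order and $O(R^2)$ after correction. The constants are polynomial in the number of patterns, the top eigenvalue and the parameters of the assumptions. Our correction differs from the one originally stated in its magnetization-dependent terms and in one sign.
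\end{abstract}

\maketitle

\section{Introduction}

Recordings of neural activity and alignments of protein sequences provide the means and pairwise correlations of many discrete variables. Two ways of exploiting such data are common. One may fit an Ising model, whose couplings are read as direct interactions, at the price of handling a sum over $2^N$ configurations. Or one may diagonalize the correlation matrix $\Gamma$ and keep a few modes, as in Principal Component Analysis (PCA).

Cocco, Monasson and Sessak \cite{cms} connected the two methods through an Ising model with low-rank couplings, built from attractive and repulsive patterns. Their main result is that, for small pattern components, the Maximum Likelihood (ML) patterns are rescaled eigenvectors from the two ends of the spectrum of $\Gamma$, up to a computable correction. Their derivation introduces auxiliary Gaussian variables and pseudo-magnetizations, treats repulsive patterns as imaginary, and expands around a saddle point. The correction then requires inverting a Hessian modulo an indefinite orthogonal group. The remainders are estimated heuristically. Related derivations are given in \cite{sessak} and, for Potts variables within the mean-field approximation, in \cite{cmw}. We know of no earlier proof with error bounds.

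The purpose of this paper is to prove the result without those devices. Let $K$ and $\Sigma$ be the coupling and correlation matrices of the model, in standardized variables. Averaging one spin with the others held fixed gives
\begin{equation}\label{idea}
\Sigma\simeq(1-K)^{-1},
\end{equation}
with an explicit remainder in which the signs of the patterns play no role. The ML equations at fixed rank read $(\Sigma-\Gamma)K=0$. Hence $K\simeq1-\Gamma^{-1}$ on the range of $K$, and a trace inequality shows that this range must come from the extreme modes. Keeping the remainder in (\ref{idea}) gives the correction, through a linear equation that is already diagonal. We turn this outline into a proof, assuming small pattern components, spectral gaps, unsaturated magnetizations and a single dominant state.

The ingredients have a history. The one-spin identity is Callen's \cite{callen}. It was used to justify mean-field equations by Chatterjee \cite{chatterjee}, and it underlies proofs of central limit theorems by Stein's method, see {\em e.g.} \cite{ldm}. Our Appendix is a moment version of that method. Relation (\ref{idea}) is the linear response formula of mean-field theory \cite{kr}, and rigorous analogues are known for other couplings \cite{eag,ms}. For Gaussian variables, ML inference was related to principal components in \cite{tb}, and to principal and minor components together in \cite{xca}. The use of a trace inequality to maximize a Gaussian likelihood is classical \cite{theobald}.

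Section \ref{main} contains the definitions and the two theorems. In Section \ref{test} we examine a uniform system, which tests both the correction and the single-state assumption. The proofs occupy Section \ref{proofs} and the Appendix. Section \ref{conc} lists what remains open.

\section{Definitions and main results}\label{main}

\subsection{The model and its likelihood}

The data are configurations of $N$ spins $\sigma_i=\pm1$, with empirical means $m_i\in(-1,1)$. Put
\begin{equation}
d_i=\sqrt{1-m_i^2},\qquad D={\rm diag}(d_i),\qquad a_i=\frac{m_i}{d_i},\qquad s_i=\frac{\sigma_i-m_i}{d_i},
\end{equation}
so that $s_i^2=1-2a_is_i$. The correlation matrix $\Gamma$ is the empirical average of $ss^T$. Its eigenvalues are $\lambda^1\ge\dots\ge\lambda^N$, with orthonormal eigenvectors $v^k$. We write $|x|$ for the Euclidean norm, $\rms x=|x|/\sqrt N$, and $\|\cdot\|$ for the operator norm.

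We label the $p$ attractive and $\hat p$ repulsive patterns, $1\le p+\hat p<N$, by the set $S=\{1,\dots,p\}\cup\{N-\hat p+1,\dots,N\}$. The sign $\tau_\mu$ is $+1$ on the first part of $S$ and $-1$ on the second. The generalized Hopfield model is
\begin{equation}\label{model}
P(\sigma)\propto\exp\Big(h\cdot\sigma+\frac12\sigma^TJ\sigma\Big),\qquad J=\frac1N\sum_{\mu\in S}\tau_\mu\,\xi^\mu(\xi^\mu)^T .
\end{equation}

Let $\mathbb P$ and $\E$ refer to independent spins with means $m_i$. The density of $P$ with respect to $\mathbb P$ is proportional to $\exp(b\cdot s+\frac12s^TKs)$, where
\begin{equation}\label{change}
K=DJD,\qquad h=\tanh^{-1}m-Jm+D^{-1}b .
\end{equation}
After optimization of the fields, minus the log-likelihood per sample is, up to a constant,
\begin{equation}\label{phi}
\Phi(K)=F(K)-\frac12\tr K\Gamma,\qquad F(K)=\min_b\,\log\E\, e^{b\cdot s+\frac12s^TKs}.
\end{equation}
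The function of $b$ in (\ref{phi}) has a positive definite Hessian and tends to infinity. Its minimizer is thus unique, smooth in $K$, and characterized by $\av s=0$. From now on $b$ is this minimizer, $\av\cdot$ is the corresponding Gibbs average, and $\Sigma=\av{ss^T}$. The function $F$ is defined on all symmetric matrices. It is convex, being a partial minimum of a convex function, with $F(0)=0$ and gradient $\frac12\Sigma$.

Different sets of patterns can give the same $J$. As in \cite{cms}, we measure their components in the representation where the vectors $D\xi^\mu$ are orthogonal. With $|K|=(K^2)^{1/2}$, the relevant size is
\begin{equation}
\rho(K)=\max_i|K|_{ii}=\max_i\frac{1-m_i^2}N\sum_{\mu\in S}(\xi_i^\mu)^2 .
\end{equation}
Let $\mathcal K_\epsilon$ be the set of symmetric matrices with at most $p$ positive and at most $\hat p$ negative eigenvalues, and with $\rho(K)\le\epsilon$. This set is compact. ML inference with small pattern components means minimizing $\Phi$ over $\mathcal K_\epsilon$.

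\subsection{Most likely patterns: lowest order}

The lowest-order estimators of \cite{cms} are
\begin{equation}\label{order0}
\xi^{0,\mu}=\sqrt{N\Big|1-\frac1{\lambda^\mu}\Big|}\;D^{-1}v^\mu,\qquad
K^0=DJ^0D=\sum_{\mu\in S}\Big(1-\frac1{\lambda^\mu}\Big)v^\mu(v^\mu)^T,\qquad h^0=\tanh^{-1}m-J^0m .
\end{equation}
The small parameter is $R=\rho(K^0)$. It is of order $1/N$ for finitely many patterns with bounded components. We assume that, for some $M\ge2$:
\begin{itemize}
\item[(A1)] {\em Bounds.} $p+\hat p\le M$, $\lambda^1\le M$, $d_i^2\ge1/M$ for all $i$, and $\lambda^\mu\ge1/M$ for $\mu\in S$.
\item[(A2)] {\em Gaps.} $\tau_\mu(\lambda^\mu-1)\ge1/M$ and $|\lambda^\mu-\lambda^k|\ge1/M$ for $\mu\in S$ and $k\notin S$.
\item[(A3)] {\em Single state.} $F\big((1+1/M)K^0\big)\le M$.
\end{itemize}
These conditions involve the data only, which need not come from a Hopfield model. They are discussed in Section \ref{valid}. Throughout, $O(x)$ denotes a quantity of norm at most $M^cx$, and {\em small} means at most $M^{-c}$. Here $c$ stands for a sufficiently large absolute constant, which may change from line to line.

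\begin{theorem}\label{th1}
There are absolute constants $c_2>c_1>0$ with the following property. Assume (A1)--(A3) and $R\le M^{-c_2}$, and let $\epsilon=M^{-c_1}$. Every minimizer $K$ of $\Phi$ over $\mathcal K_\epsilon$ satisfies $\rho(K)=O(R)$ and $\rho(K)<\epsilon$. Its fields, and a suitable choice of its patterns, satisfy
\begin{equation}
\|K-K^0\|=O(R),\qquad\rms{\xi^\mu-\xi^{0,\mu}}=O(R),\qquad\rms{h-h^0}=O(R).
\end{equation}
\end{theorem}

Since $\rho(K)<\epsilon$, the minimizer is also a local maximum of the likelihood of (\ref{model}) when no bound is imposed on the components.

\subsection{Most likely patterns: first corrections}

Define
\begin{equation}\label{defA}
Q^0=\sum_{\mu\in S}(\lambda^\mu-1)\,v^\mu(v^\mu)^T,\qquad
A^0_{ij}=\delta_{ij}Q^0_{ii}-2a_ia_j(Q^0_{ij})^2,\qquad A^{k\mu}=v^k\cdot A^0v^\mu,
\end{equation}
and
\begin{equation}\label{defB}
B^{k\mu}=\begin{cases}
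\dfrac{\tau_\mu}2\sqrt{\dfrac{\lambda^\mu}{|\lambda^\mu-1|}}&\text{if $k\in S$ and $\tau_k=\tau_\mu$},\\[3mm]
\dfrac{\sqrt{\lambda^\mu|\lambda^\mu-1|}}{\lambda^\mu-\lambda^k}&\text{otherwise}.
\end{cases}
\end{equation}
The corrections to the patterns, couplings and fields are
\begin{equation}\label{order1}
\xi^{1,\mu}=\sqrt N\,D^{-1}\sum_{k=1}^NA^{k\mu}B^{k\mu}v^k,\qquad
J^1=\frac1N\sum_{\mu\in S}\tau_\mu\big[\xi^{0,\mu}(\xi^{1,\mu})^T+\xi^{1,\mu}(\xi^{0,\mu})^T\big],\qquad
h^1_i=\frac{m_iQ^0_{ii}}{d_i^2}-(J^1m)_i .
\end{equation}

\begin{theorem}\label{th2}
Let $K^1=DJ^1D$. Under the hypotheses of Theorem \ref{th1}, every minimizer $K$, its fields, and a suitable choice of its patterns satisfy
\begin{equation}
\|K-K^0-K^1\|=O(R^2),\qquad\rms{\xi^\mu-\xi^{0,\mu}-\xi^{1,\mu}}=O(R^2),\qquad\rms{h-h^0-h^1}=O(R^2).
\end{equation}
\end{theorem}

The expression of $\xi^{1,\mu}$ has the form given in Section II\,F of the arXiv version of \cite{cms}, with two changes. The term $-2a_ia_j(Q^0_{ij})^2$ replaces the magnetization-dependent terms of $A^{k\mu}$ given there, and the first line of (\ref{defB}) carries the sign $\tau_\mu$. Section \ref{test} shows that both changes are needed. For attractive patterns and $m=0$ the two formulae coincide.

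\subsection{Meaning of the assumptions}\label{valid}

Conditions (A1) and (A2) bound the rank, the eigenvalues, and the denominators of (\ref{order0}) and (\ref{defB}). As the constants are polynomial, $M$ may grow like a small power of $1/R$.

Condition (A3) follows from a quantitative form of the premise of \cite{cms} that one saddle point dominates. Let $U$ have columns $D\xi^{0,\mu}/\sqrt N$, $\mu\le p$. The exponent of the integral over the attractive auxiliary variables $x\in\mathbb R^p$ is $\log\E\,e^{s\cdot Ux}-|x|^2/2$. Its saddle point $x=0$ dominates with a margin $\gamma\in(0,1)$ if
\begin{equation}\label{dom}
\log\E\,e^{s\cdot Ux}\le(1-\gamma)\,|x|^2/2\qquad\text{for all }x .
\end{equation}
Take $b=0$ in (\ref{phi}) and drop the repulsive patterns, which can only increase the result. With $x$ a standard Gaussian vector,
\[
e^{F((1+\gamma)K^0)}\le\E_x\E\,e^{\sqrt{1+\gamma}\;s\cdot Ux}\le\E_x\,e^{(1-\gamma^2)|x|^2/2}=\gamma^{-p}.
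\]
By convexity, (A3) then holds for $M\ge p/\gamma$. It is automatic if $p=0$.

Hoeffding's lemma \cite{hoeffding} states, for our variables, that
\begin{equation}\label{hoeff}
\E\,e^{x\cdot s}\le\exp\sum_i\frac{x_i^2}{2d_i^2}\qquad(x\in\mathbb R^N).
\end{equation}
It gives (\ref{dom}) whenever $1-1/\lambda^1\le(1-\gamma)\min_id_i^2$. For $m=0$ this is always true, with $\gamma=1/\lambda^1$. Note that (A3) is imposed on $K^0$ only, and not on its competitors in $\mathcal K_\epsilon$.

\section{Test on a uniform system}\label{test}

Take $m_i=m$ and $\Gamma_{ij}=q/(N-1)$ for $i\ne j$, with $m$ and $q$ fixed and $N$ large. The uniform unit vector $v$ has eigenvalue $1+q$. We fit one pattern, attractive if $q>0$ and repulsive if $-1<q<0$. Condition (A3) holds as soon as $q/(1+q)<1-m^2$. Theorem \ref{th2} then gives $K=\kappa\,vv^T+O(N^{-2})$, with
\begin{equation}\label{cw}
\kappa=\frac q{1+q}+\frac{q-2a^2q^2}N .
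\end{equation}
The small-correlation expansion of \cite{sm}, Eq.~(24), provides an independent check. In our variables it reads $K_{ij}=-(\Gamma^{-1})_{ij}-2a_ia_j\Gamma_{ij}^2+\dots$ for $i\ne j$, which reproduces (\ref{cw}). The formulae printed in \cite{cms} give instead the correction $\pm(q+3a^2q^2)/N$, with the prefactor $\pm$ equal to the sign of $q$.

The same example shows that (A3) cannot be omitted. Let $m\ne0$. Since $(\tanh^{-1}m)/m<1/(1-m^2)$, we can choose $q$ so large that
\[
\beta=\frac q{(1+q)(1-m^2)}>\frac{\tanh^{-1}m}m .
\]
Let $f(x)$ be $\beta x^2/2$ plus the entropy of a spin of mean $x$. It is maximal at $\pm m^*$, with $m^*>|m|$. Mix the two product measures of means $\pm m^*$ so as to obtain the mean $m$. With this trial measure, the Gibbs variational inequality gives
\[
F(K)\ge N\Big[f(m^*)-f(m)-\frac12\|K-K^0\|\Big].
\]
For large $N$, every rank-one $K$ in a fixed neighborhood of $K^0$ thus has $\Phi(K)>0=\Phi(0)$. Formula (\ref{order0}) fails, although (A1) and (A2) hold and $R\to0$.

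\section{Expansion of the correlations and maximum likelihood inference}\label{proofs}

Sections \ref{corr}--\ref{low} prove Theorem \ref{th1}. Sections \ref{next} and \ref{first} carry the same computation one order further.

\subsection{Correlations of the model: lowest order}\label{corr}

Call a symmetric matrix $K$ {\em $(M,\rho)$-regular} if there are weights $w_i\ge0$ such that
\begin{equation}\label{reg}
|K_{ij}|\le w_iw_j,\qquad w_i^2\le\rho,\qquad\sum_iw_i^2\le M,\qquad F\big((1+1/M)K\big)\le M .
\end{equation}
The first inequality always holds with $w_i^2=|K|_{ii}$. Since $F$ is convex and $F(0)=0$, regularity is preserved when $M$ increases or when $K$ is multiplied by $t\in[0,1]$. The results of this Section and of Section \ref{next} use only (\ref{reg}) and $d_i^2\ge1/M$, so we may apply them with a power of $M$ in place of $M$.

For a random variable, $X=O(x)$ means $\av{|X|^k}^{1/k}=O(x)$ for each fixed $k$. Only finitely many $k$ are used.

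\begin{lemma}\label{mom}
If $K$ is $(M,\rho)$-regular, then $x\cdot s=O(|x|)$ for all $x\in\mathbb R^N$.
\end{lemma}

\begin{proof}
Let $K'=(1+1/M)K$, with optimal field $b'$. For $|y|\le1/(2\sqrt M)$, the function $\prod_i(1+y_is_i)$ is a probability density with respect to $\mathbb P$. Its relative entropy is at most $|y|^2$, and it makes the $s_i$ independent with means $y_i$. The Gibbs variational inequality gives $M\ge F(K)\ge b\cdot y-O(1)$. Hence $b=O(1)$, and likewise $b'=O(1)$.

Now write
\[
e^{b\cdot s+\frac12s^TKs}=\big(e^{b'\cdot s+\frac12s^TK's}\big)^{M/(M+1)}\,e^{b''\cdot s},\qquad b''=O(1).
\]
Apply H\"older's inequality with exponents $\frac{M+1}M$, $2M+2$, $2M+2$. Using (\ref{hoeff}) and Jensen's bound $F(K)\ge\frac12\tr K$, we get $P(\mathcal E)\le e^{O(1)}\,\mathbb P(\mathcal E)^{1/(2M+2)}$ for every event $\mathcal E$. Finally, $\mathbb P(|x\cdot s|>t|x|)\le2e^{-t^2/2M}$ by (\ref{hoeff}). The tail under $P$ is thus at most $\min\{1,e^{O(1)-t^2/(4M(M+1))}\}$, and we integrate over $t$.
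\end{proof}

\begin{proposition}\label{p1}
If $K$ is $(M,\rho)$-regular and $\rho$ is small, then $1-K$ is positive definite, $G=(1-K)^{-1}$ is $O(1)$, and
\[
\Sigma=G+O(\rho),\qquad b_i=O(\rho).
\]
\end{proposition}

\begin{proof}
Let $L$ be $K$ with its diagonal set to zero, so that $L=K+O(\rho)$. Since $s_i^2=1-2a_is_i$, the field acting on $s_i$ is
\[
\eta_i=g_i+(Ls)_i,\qquad g_i=b_i-a_iK_{ii}.
\]
Given the other spins, $s_i$ has mean $\psi_i(\eta_i)$ and variance $\chi_i=\psi_i'(\eta_i)$, where $\psi_i(x)=\frac d{dx}\log\E\,e^{xs_i}$. This increasing function satisfies
\begin{equation}\label{psi}
\psi_i'=1-2a_i\psi_i-\psi_i^2,\qquad\psi_i(x)=x-a_ix^2+O(|x|^3),
\end{equation}
and its derivatives of any fixed order are uniformly $O(1)$.

By Lemma \ref{mom}, the centered variable $(Ls)_i$ is $O(w_i)$. Taylor's formula gives $0=\av{s_i}=\av{\psi_i(\eta_i)}=\psi_i(g_i)+O(w_i^2)$. Hence
\begin{equation}\label{sizes}
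g_i=O(w_i^2),\qquad b_i=O(w_i^2),\qquad\eta_i=O(w_i),\qquad\chi_i=1+O(w_i).
\end{equation}
We split $(1-L)s$ into a noise and a nonlinear term:
\begin{equation}\label{split}
(1-L)s=\zeta+n,\qquad\zeta_i=s_i-\psi_i(\eta_i),\qquad n_i=g_i+\psi_i(\eta_i)-\eta_i=O(w_i^2).
\end{equation}
Both have zero mean.

Any function $f$ of the spins is affine in $s_j$, with a slope $\nabla_jf$. Averaging over $s_j$ first gives Callen's identity,
\begin{equation}\label{callen}
\av{\zeta_jf}=\av{\chi_j\nabla_jf}.
\end{equation}
A flip changes $s_j$ by $-2(a_j+s_j)$. For a smooth $f$ we therefore have
\begin{equation}\label{taylor}
\nabla_jf=\partial_jf-(a_j+s_j)\,\partial_j^2f+O(\sup|\partial_j^3f|),
\end{equation}
where the supremum is taken between the two values of $s_j$.

Multiply (\ref{split}) by $s^T$ and average. With $V={\rm diag}\av{\chi_i}$, identity (\ref{callen}) gives
\begin{equation}\label{once}
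(1-L)\Sigma=V+\av{ns^T}.
\end{equation}
By (\ref{psi}), $V_{ii}=1-\av{\psi_i(\eta_i)^2}=1+O(\rho)$. Also $\Sigma=O(1)$ and $\av{|n|^2}=O(\sum_iw_i^4)=O(\rho)$. So $(1-K)\Sigma=1+O(\sqrt\rho)$ by the Cauchy--Schwarz inequality. A unit eigenvector $x$ of $1-K$, with eigenvalue $\omega$, then satisfies $\omega\,x^T\Sigma x\ge\frac12$. Hence $\omega\ge M^{-c}$.

Next multiply (\ref{once}) by $1-L$ on the right, and use (\ref{split}) again:
\begin{equation}\label{twice}
(1-L)\Sigma(1-L)=V-VL+\av{n\zeta^T}+\av{nn^T}=V-L+T .
\end{equation}
Applying (\ref{callen}) and (\ref{taylor}) to $f=n_i$, we find
\begin{equation}\label{T}
T_{ij}=\av{n_in_j}+L_{ij}\av{(\chi_i-1)(\chi_j-1)}-L_{ij}^2\av{\chi_j(a_j+s_j)\psi_i''(\eta_i)}+O(w_i^3w_j^3).
\end{equation}
Each term is $O(w_i^2w_j^2)$, so the Frobenius norm of $T$ is $O(\rho)$. Thus $\Sigma=(1-L)^{-1}+O(\rho)=G+O(\rho)$.
\end{proof}

The matrix $\frac12(G-\Gamma)$ is the gradient of
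\begin{equation}
\Phi^0(K)=-\frac12\log\det(1-K)-\frac12\tr K\Gamma,
\end{equation}
while $\frac12(\Sigma-\Gamma)$ is that of $\Phi$. Suppose that a segment $[K',K'']$ consists of $(M,\rho)$-regular matrices, with $\rho$ small, and that $K''-K'$ has rank at most $2M$. Integration gives
\begin{equation}\label{compare}
(\Phi-\Phi^0)(K'')-(\Phi-\Phi^0)(K')=O\big(\rho\,\|K''-K'\|\big).
\end{equation}
Taking $K'=0$, we get $\Phi=\Phi^0+O(\rho)$ at every such regular matrix of rank at most $2M$.

\subsection{Selection of the extreme modes}

\begin{lemma}\label{gauss}
Assume (A1) and (A2). Let $K$ have at most $p$ positive and $\hat p$ negative eigenvalues, with $1-K$ positive definite. Then
\[
\Phi^0(K)-\Phi^0(K^0)\ge M^{-c}\min\big\{\|K-K^0\|,\|K-K^0\|^2\big\}.
\]
\end{lemma}

\begin{proof}
Let $\kappa_1\ge\dots\ge\kappa_N$ be the eigenvalues of $K$, so that $\kappa_k=0$ for $k\notin S$. The trace inequality for real symmetric matrices \cite{theobald} states that $\tr K\Gamma\le\sum_k\kappa_k\lambda^k$. Hence
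\[
2\Phi^0(K)\ge\sum_{\mu\in S}\big[-\log(1-\kappa_\mu)-\kappa_\mu\lambda^\mu\big]\ge2\Phi^0(K^0),
\]
because each bracket is minimal at $\kappa_\mu=1-1/\lambda^\mu$.

To obtain a margin, let $G^0=(1-K^0)^{-1}$, $\theta=M^{-2}$ and $\Gamma'=\Gamma+\theta(\Gamma-G^0)$. Passing from $\Gamma$ to $\Gamma'$ leaves the retained modes unchanged and moves the other eigenvalues by at most $1/M$. By (A2), the argument above shows that $K^0$ is optimal for $\Gamma'$ too. Now $\Phi^0$ is affine in $\Gamma$, and $\Gamma=(\Gamma'+\theta G^0)/(1+\theta)$. Keeping only the contribution of $G^0$, we get
\[
\Phi^0(K)-\Phi^0(K^0)\ge\frac\theta{2(1+\theta)}\sum_k\big[x_k-\log(1+x_k)\big],
\]
where the $x_k>-1$ are the eigenvalues of $(G^0)^{1/2}(K^0-K)(G^0)^{1/2}$. Each bracket is at least $\frac14\min\{|x_k|,x_k^2\}$, and $\max_k|x_k|\ge\|K-K^0\|/M$.
\end{proof}

\subsection{Maximum likelihood: proof of Theorem \ref{th1}}\label{low}

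Let $K$ minimize $\Phi$ over $\mathcal K_\epsilon$, and put $H=K-K^0$. We first show that $H$ is small, and then that it is $O(R)$.

{\em The minimizer is close to $K^0$.} Both $0$ and $K^0$ belong to $\mathcal K_\epsilon$. By convexity,
\begin{equation}\label{ray}
\Phi(tK)\le t\,\Phi(K)\le t\min\{0,\Phi(K^0)\}\qquad(0\le t\le1).
\end{equation}
Let $M'$ be a large fixed power of $M$, and choose $t=\min\{1,M'/\|K\|\}/(1+1/M')$. The matrix $\tilde K=(1+1/M')\,tK$ has norm at most $M'$. By (\ref{ray}), $F(\tilde K)\le\frac12\tr\tilde K\Gamma\le M^2M'$. So $tK$ is $(M^2M',\epsilon)$-regular. By (A1) and (A3), $K^0$ is $(M^2,R)$-regular.

Choose $\epsilon$ so small that $|\Phi-\Phi^0|\le1/M'$ at both matrices. Then (\ref{ray}) gives $\Phi^0(tK)\le t\,\Phi^0(K^0)+2/M'$. Since $\Phi^0(K^0)=O(1)$, Lemma \ref{gauss} yields
\[
\min\big\{\|tK-K^0\|,\|tK-K^0\|^2\big\}=O(1-t+1/M'),
\]
with a constant independent of $M'$. In particular $tK=O(1)$. For $M'$ large this excludes $\|K\|\ge M'$, which would give $\|tK\|\ge M'/2$. Thus $1-t\le1/M'$ and $H=O(M'^{-1/2})$. We can therefore make $H$ smaller than any prescribed inverse power of $M$, by choosing $M'$ and then $\epsilon$.

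{\em The rate.} Every point $K_u=K^0+uH$, $0\le u\le1$, is $(3M^2,R+\rho(K))$-regular, with weights $w_i^2=|K^0|_{ii}+|K|_{ii}$. Only the bound on $F$ needs checking. The matrix $(1+\frac1{2M})K_u$ is a convex combination of $(1+\frac1M)K^0$ and of an $O(1)$ multiple $H'$ of $H$. As $H'$ is small and has rank at most $2M$, Jensen's inequality and (\ref{hoeff}) give
\[
e^{F(H')}\le\E\,e^{\frac12s^TH's}\le\max_{|x|=1}\E\,e^{M\|H'\|(x\cdot s)^2}\le e .
\]
The bound now follows from (A3) and convexity.

By (\ref{compare}) and Lemma \ref{gauss},
\[
0\ge\Phi(K)-\Phi(K^0)\ge M^{-c}\|H\|^2-O\big((R+\rho(K))\,\|H\|\big).
\]
So $H=O(R+\rho(K))$. The nonzero eigenvalues of $K^0$ have modulus at least $M^{-2}$. Since $H$ is small, $K$ has exactly $p+\hat p$ nonzero eigenvalues, of modulus at least $\frac12M^{-2}$. Hence
\[
\rho(K)\le2M^2\max_i\sum_jK_{ij}^2=O(R+\|H\|^2).
\]
Together these bounds give $H=O(R)$ and $\rho(K)=O(R)$. For $c_2$ large enough, $\rho(K)<\epsilon$.

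{\em Fields and patterns.} The bound on $h-h^0$ follows from (\ref{change}), $b_i=O(R)$ and $|m|\le\sqrt N$.

Let $E={\rm diag}(\tau_\mu)$, and let $W_0$ have columns $D\xi^{0,\mu}/\sqrt N$. Its singular values lie between $M^{-c}$ and $M^c$, and $K=W_0EW_0^T+O(\delta)$ with $\delta=R$. Put
\begin{equation}\label{factor}
Y=W_0(W_0^TW_0)^{-1},\qquad Z=Y^TKY=E+O(\delta),\qquad W=KY(EZ)^{-1/2}E,
\end{equation}
where the inverse square root is defined by its power series at the identity. Then $W=W_0+O(\delta)$. Moreover $WEW^T=KYZ^{-1}Y^TK=K$, because $K$ and $Z$ have the same rank. The columns of $\sqrt N\,D^{-1}W$ are the required patterns. \qed

\subsection{Correlations of the model: next order}\label{next}

\begin{proposition}\label{p2}
Under the hypotheses of Proposition \ref{p1}, let $Q=G-1$ and $A_{ij}=\delta_{ij}Q_{ii}-2a_ia_jQ_{ij}^2$. Then $Q_{ij}=O(w_iw_j)$, $A=O(\rho)$, and
\[
\Sigma=G-GAG+O(\rho^2),\qquad b_i=a_iQ_{ii}+O(\rho^2).
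\]
\end{proposition}

\begin{proof}
The first two bounds follow from $Q=K+KGK$, since row $i$ of $K$ has norm $O(w_i)$. Let $\Delta=K-L$. We have $\av{\eta_i\eta_j}=g_ig_j+(L\Sigma L)_{ij}$ and $LGL=KGK-\Delta Q-Q\Delta+\Delta G\Delta$. Proposition \ref{p1} therefore gives
\begin{equation}\label{etaeta}
\av{\eta_i\eta_j}=Q_{ij}-K_{ij}+O(\rho\,w_iw_j).
\end{equation}

The Appendix deduces two facts from (\ref{callen}). The third and fifth joint moments of the variables $\eta_i/w_i$ are $O(\sqrt\rho)$, and their fourth moments obey Wick's rule up to $O(\rho)$. (If $w_i=0$, then $\eta_i=0$.) It also shows that $\av{s_j\eta_i}=O(\rho)$. When the averages in (\ref{T}) are expanded in powers of $\eta$, the term following the leading one is thus no larger than the Taylor remainder after it. We obtain
\begin{align*}
\av{n_in_j}&=a_ia_j\,{\rm Cov}(\eta_i^2,\eta_j^2)+O(\rho\,w_i^2w_j^2)=2a_ia_j\av{\eta_i\eta_j}^2+O(\rho\,w_i^2w_j^2),\\
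\av{(\chi_i-1)(\chi_j-1)}&=4a_ia_j\av{\eta_i\eta_j}+O(\rho\,w_iw_j),\\
\av{\chi_j(a_j+s_j)\psi_i''(\eta_i)}&=-2a_ia_j+O(\rho).
\end{align*}
The three contributions to $T$ form a perfect square. For $i\ne j$, by (\ref{etaeta}),
\[
T_{ij}=2a_ia_j\big(\av{\eta_i\eta_j}+L_{ij}\big)^2+O(\rho\,w_i^2w_j^2)=2a_ia_jQ_{ij}^2+O(\rho\,w_i^2w_j^2).
\]
These errors have Frobenius norm $O(\rho^2)$. On the diagonal, $T_{ii}$ and $Q_{ii}^2$ are both $O(\rho^2)$. Since $\av{\eta_i^3}=O(\rho^2)$, we also have $V_{ii}=1-\av{\eta_i^2}+O(\rho^2)$.

The right-hand side of (\ref{twice}) is therefore $1-L+\Delta-A+O(\rho^2)$. Multiplying on both sides by $(1-L)^{-1}=G-G\Delta G+O(\rho^2)$ gives the formula for $\Sigma$. Finally, $0=\av{\psi_i(\eta_i)}=g_i-a_i\av{\eta_i^2}+O(\rho^2)$, and (\ref{etaeta}) gives the formula for $b_i=g_i+a_iK_{ii}$.
\end{proof}

\subsection{Maximum likelihood: proof of Theorem \ref{th2}}\label{first}

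By Section \ref{low}, the minimizer $K$ is regular with $\rho=O(R)$, and $H=O(R)$. Hence $G=G^0+G^0HG^0+O(R^2)$. Let $\Pi$ be the orthogonal projector on the retained modes, and $\Pi'=1-\Pi$. Since $K$ and $\Pi K\Pi$ have the same rank, the Schur complement of the latter block vanishes:
\begin{equation}\label{schur}
\Pi'H\Pi'=\Pi'H\Pi\,(\Pi K\Pi)^{-1}\,\Pi H\Pi'=O(R^2).
\end{equation}
Here the inverse is taken on the range of $\Pi$. It remains to compute $Hv^\mu$ for $\mu\in S$.

We first check that $A$ may be replaced by $A^0$. The matrix $X=Q-Q^0=G-G^0$ has rank at most $2M$, with $X=O(R)$ and, by (\ref{schur}), $\Pi'X\Pi'=O(R^2)$. Also $\Pi_{ii}\le M^2R$. Apply the Cauchy--Schwarz inequality to the diagonal entries of $X=\Pi X+\Pi'X\Pi+\Pi'X\Pi'$. This gives
\begin{equation}\label{diag}
\sum_i(Q_{ii}-Q^0_{ii})^2=O(R^3).
\end{equation}
The matrix with entries $Q_{ij}^2-(Q^0_{ij})^2=O(R)\,X_{ij}$ has Frobenius norm $O(R^2)$. Since $(v_i^\mu)^2\le\Pi_{ii}$, we conclude that $Av^\mu=A^0v^\mu+O(R^2)$.

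As $\rho(K)<\epsilon$, the curve $(1+uC)K(1+uC)^T$ stays in $\mathcal K_\epsilon$ for every matrix $C$ and all $u$ near $0$. Stationarity of $\Phi$ along these curves means $(\Sigma-\Gamma)K=0$. Insert Proposition \ref{p2}, and use $(G^0-\Gamma)K^0=0$:
\[
(G^0-\Gamma)H+G^0(H-A)G^0K^0=O(R^2).
\]
Applying this to $v^\mu$ gives
\begin{equation}\label{linear}
(\lambda^\mu G^0-\Gamma)\,Hv^\mu=(\lambda^\mu-1)\,G^0A^0v^\mu+O(R^2).
\end{equation}
The matrix $\lambda^\mu G^0-\Gamma$ is diagonal in the basis $(v^k)$. Its entries are $\lambda^k(\lambda^\mu-1)$ for $k\in S$ and $\lambda^\mu-\lambda^k$ for $k\notin S$, all of modulus at least $M^{-2}$. Therefore
\begin{equation}\label{solved}
Hv^\mu=\sum_{k\in S}A^{k\mu}v^k+\sum_{k\notin S}\frac{\lambda^\mu-1}{\lambda^\mu-\lambda^k}\,A^{k\mu}v^k+O(R^2).
\end{equation}

We compare this with (\ref{order1}). The correction to pattern $\mu$ contributes $\frac12A^{k\mu}$ to $v^k\cdot K^1v^\mu$ in the first case of (\ref{defB}), and $\frac{\lambda^\mu-1}{\lambda^\mu-\lambda^k}A^{k\mu}$ in the second. For $k\in S$, the correction to pattern $k$ adds the same expression with $k$ and $\mu$ exchanged, and the total is $A^{k\mu}$ in both cases. So the two sums in (\ref{solved}) add up to $K^1v^\mu$. Since $\Pi'K^1\Pi'=0$, symmetry and (\ref{schur}) give $H=K^1+O(R^2)$.

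For the patterns, note that $\rms{\xi^{1,\mu}}=O(R)$. We can thus apply (\ref{factor}) with $\delta=R^2$, taking for the columns of $W_0$ the vectors $D(\xi^{0,\mu}+\xi^{1,\mu})/\sqrt N$.

For the fields, insert $b_i=a_iQ_{ii}+O(R^2)$ in (\ref{change}). By (\ref{diag}), replacing $Q_{ii}$ by $Q^0_{ii}$ costs $O(\sqrt{R^3/N})$ in root mean square. This is $O(R^2)$, because $NR\ge\tr|K^0|\ge M^{-2}$. \qed

\section{Conclusion}\label{conc}

Under (A1)--(A3) and for small pattern components, the link between Hopfield inference and PCA rests on identity (\ref{twice}) and on a trace inequality. Bounding the matrix $T$ in that identity gives the lowest order. Evaluating it gives the first correction. Attractive and repulsive patterns are treated together at every step.

Our bounds compare the formulae with the ML estimator for the same data. The sampling error, the choice of $p$ and $\hat p$, and the learning transition studied in \cite{cms} are separate questions. We have not optimized the powers of $M$, so the linear dependence of the error on the top eigenvalue anticipated in \cite{cms} is not established here. Patterns concentrated on a few sites also lie outside the theorems. Such patterns are important for proteins \cite{cmw}, and it would be useful to combine the present argument with an exact treatment of a few strongly coupled spins.

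\appendix

\section{Moments of the local fields}

We keep the hypotheses and notation of Proposition \ref{p1}. Call $X=x\cdot s$ {\em flat} if $x_j=O(w_j)$ for all $j$. Flat variables are $O(1)$ by Lemma \ref{mom}. By (\ref{callen}),
\begin{equation}\label{sX}
\av{s_jX}=\av{\psi_j(\eta_j)X}+x_j\av{\chi_j}=O(w_j).
\end{equation}

\begin{lemma}\label{wick}
A product of three or five flat variables has mean $O(\sqrt\rho)$. For four flat variables,
\[
\av{XY_1Y_2Y_3}=\av{XY_1}\av{Y_2Y_3}+\av{XY_2}\av{Y_1Y_3}+\av{XY_3}\av{Y_1Y_2}+O(\rho).
\]
\end{lemma}

\begin{proof}
Let $z=(1-L)^{-1}x$. Since $z=O(1)$ and $z=x+Lz$, we have $z_j=O(w_j)$. By (\ref{split}), $X=z\cdot(\zeta+n)$. Let $f=Y_1\cdots Y_k$, where $k\le4$ and the $Y_l=y^l\cdot s$ are flat. Equations (\ref{psi}), (\ref{callen}) and (\ref{taylor}) give
\begin{equation}\label{rec}
\av{Xf}=\sum_jz_j\av{\chi_j\nabla_jf+n_jf}=\sum_{l=1}^k(z\cdot y^l)\Big\langle\prod_{l'\ne l}Y_{l'}\Big\rangle+\sum_jz_j\Theta_j+O\Big(\sum_jw_j^4\Big),
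\end{equation}
where
\[
\Theta_j=\big\langle(g_j-a_j\eta_j^2)f-2a_j\eta_j\,\partial_jf-(a_j+s_j)\,\partial_j^2f\big\rangle=O(w_j^2).
\]
We have $\sum_jw_j^3=O(\sqrt\rho)$ and $\sum_jw_j^4=O(\rho)$. Flat variables are centered, so the case $k=2$, followed by the case $k=4$, proves the first claim.

Now take $k=3$. Write $\eta_j=g_j+w_jX_j$, where $X_j$ is flat and $g_j=O(w_j^2)$. Up to $O(w_j^3)$, each term of $\Theta_j$ is $O(w_j^2)$ times either an odd moment of flat variables or an average of the form (\ref{sX}). Hence $\Theta_j=O(w_j^2\sqrt\rho)$ and $\sum_jz_j\Theta_j=O(\rho)$. Finally, $z\cdot y^l=x^T(1-L)^{-1}y^l=\av{XY_l}+O(\rho)$ by Proposition \ref{p1}.
\end{proof}

The variable $\eta_i/w_i$ is flat up to an additive constant $O(\sqrt\rho)$. This constant changes the odd moments by $O(\sqrt\rho)$. It changes the second and fourth moments by $O(\rho)$, since at first order it multiplies an odd moment. Lemma \ref{wick} thus holds for the $\eta_i/w_i$ as well, and (\ref{sX}) gives $\av{s_j\eta_i}=O(w_iw_j)$. These are the facts used in Section \ref{next}.

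\begin{thebibliography}{99}

\bibitem{cms} S. Cocco, R. Monasson and V. Sessak, {\em High-dimensional inference with the generalized Hopfield model: principal component analysis and corrections}, Phys. Rev. E {\bf 83}, 051123 (2011); arXiv:1104.3665.

\bibitem{sessak} V. Sessak, {\em Inverse problems in spin models}, Ph.D. thesis, arXiv:1010.1960 (2010).

\bibitem{cmw} S. Cocco, R. Monasson and M. Weigt, {\em From principal component to direct coupling analysis of coevolution in proteins: low-eigenvalue modes are needed for structure prediction}, PLoS Comput. Biol. {\bf 9}, e1003176 (2013); arXiv:1212.3281.

\bibitem{callen} H. B. Callen, Phys. Lett. {\bf 4}, 161 (1963).

\bibitem{chatterjee} S. Chatterjee, {\em Concentration inequalities with exchangeable pairs}, Ph.D. thesis, arXiv:math/0507526 (2005), Section 3.4.

\bibitem{ldm} S. Lee, N. Deb and S. Mukherjee, {\em Fluctuations in random field Ising models}, arXiv:2503.21152 (2025).

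\bibitem{kr} H. J. Kappen and F. B. Rodr\'iguez, Neural Comput. {\bf 10}, 1137 (1998).

\bibitem{eag} A. El Alaoui and J. Gaitonde, {\em Bounds on the covariance matrix of the Sherrington--Kirkpatrick model}, arXiv:2212.02445 (2022).

\bibitem{ms} D. Mikulincer and Y. Sohn, {\em Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation}, arXiv:2512.22803 (2025).

\bibitem{tb} M. E. Tipping and C. M. Bishop, {\em Probabilistic principal component analysis}, J. R. Stat. Soc. B {\bf 61}, 611 (1999).

\bibitem{xca} M. Welling, F. Agakov and C. K. I. Williams, {\em Extreme components analysis}, Advances in Neural Information Processing Systems {\bf 16} (2003).

\bibitem{theobald} C. M. Theobald, Math. Proc. Cambridge Philos. Soc. {\bf 77}, 265 (1975); Biometrika {\bf 62}, 461 (1975). The inequality goes back to J. von Neumann and K. Fan.

\bibitem{hoeffding} W. Hoeffding, J. Amer. Statist. Assoc. {\bf 58}, 13 (1963).

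\bibitem{sm} V. Sessak and R. Monasson, {\em Small-correlation expansions for the inverse Ising problem}, J. Phys. A {\bf 42}, 055001 (2009); arXiv:0811.3574.

\end{thebibliography}

\end{document}
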